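# An Inertial Relaxed Variable Metric Primal-Dual Algorithm Whose Gradient and Interior-Point Complexities Add

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $f(x)+h(Lx)$ in finite dimension, where $f$ is smooth, convex and accessed only through its gradient, and the convex function $h$ is described by a $\nu$-self-concordant barrier. We construct an inertial, self-adaptive variant of the relaxed variable metric primal-dual fixed-point algorithm, in which the barrier replaces the proximity operator. Given a sufficiently interior starting point and bounds on the initial distance and gap, it reaches accuracy $\varepsilon$ with the optimal number $K=O(\varepsilon^{-1/2})$ of gradients, $O(\sqrt\nu\log(1/\varepsilon))$ matrix factorizations, and $O(K+\sqrt\nu\log(1/\varepsilon))$ linear solves. Thus the complexities of the accelerated gradient method and of the interior-point method add, whereas nesting the two methods multiplies them. If $f$ is strongly convex with condition number $\chi$, then $O((\sqrt\chi+\sqrt\nu)\log(\chi/\varepsilon))$ solves suffice. No rank condition on $L$, smoothness of $h$, or error bound is required. We apply the result to isotropic total variation image restoration.

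**Keywords:** primal-dual; variable metric; inertia; self-concordant barrier; total variation

**MSC:** 65K05; 90C25; 90C51; 68U10

## 1. Introduction

The subject of this paper is the composite problem

$$\min_{x\in\mathbb R^n}F(x)=f(x)+h(Lx).\tag{1}$$

Here $f$ is convex with a $\frac1\beta$-Lipschitz gradient, $h$ is proper, closed and convex, and $L$ is linear. The standard example is total variation deblurring [2],

$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\sum_{i=1}^n\|L_ix\|,\tag{2}$$

where $L_ix\in\mathbb R^2$ is the discrete gradient at pixel $i$.

If the proximity operator of $h\circ L$ were available, FISTA [3] would solve (1) to accuracy $\varepsilon$ with $O(K)$ gradients, where $K=1+\|x^0-x^*\|/\sqrt{\beta\varepsilon}$. Usually this operator must be approximated by an inner loop [4]. The primal-dual fixed-point algorithm PDFP²O [5–7] shortens that loop to one step. Chen et al. [8] gave it an adapted metric. Huang, Tang, Wen and Li [1] added variable metrics and larger relaxation parameters (Rv_PDFP²O), and left inertial and self-adaptive versions for future work.

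The single inner step has a price. The general bound for these algorithms is $O(1/\varepsilon)$, with a constant depending on $L$. Acceleration [9] and gradient sliding [10] reduce the cost due to $f$, but a term of order $\|L\|/\varepsilon$ remains. Faster rates rely on some form of dual strong convexity [1,11], or on conditions such as strict complementarity [12]. Problem (2) need not have these properties.

Interior-point methods avoid such conditions. With a $\nu$-self-concordant barrier they need $O(\sqrt\nu\log(1/\varepsilon))$ Newton steps [13,14]. However, they require a barrier description of $f$ as well or, in proximal path-following [15], a scaled proximity operator of $f$ at every step. If only $\nabla f$ is available, one can run an interior-point method inside each FISTA step, and the two complexities multiply. Recent work brings splitting closer to interior-point methods through constraint-wise weights [16] and a common formulation [17]. In online optimization, Gatmiry and Mhammedi [18] replace projections by barrier Newton steps with infrequent Hessian inversions.

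Table 1 compares the bounds.

**Table 1.** Orders of complexity for (1). Here $C_L=\|L\|\,\|x^0-x^*\|\operatorname{diam}(\operatorname{dom}h^*)$, and $\Lambda$ is logarithmic in $1/\varepsilon$. The last three rows need a barrier.

| Algorithm | Gradients of $f$ | Work on $h\circ L$ |
|---|---|---|
| PDFP²O, Rv_PDFP²O [1,5–7] | $K^2+C_L/\varepsilon$ | $K^2+C_L/\varepsilon$ proximity steps |
| Accelerated primal-dual [9] | $K+C_L/\varepsilon$ | $K+C_L/\varepsilon$ proximity steps |
| Gradient sliding [10] | $K$ | $K+C_L/\varepsilon$ proximity steps |
| FISTA with interior-point inner loop | $K$ | $K\sqrt\nu\Lambda$ solves and factorizations |
| Proximal path-following [15] | scaled proximity operator needed | $\sqrt\nu\Lambda$ proximal Newton steps |
| This paper | $K$ | $K+\sqrt\nu\Lambda$ solves, $\sqrt\nu\Lambda$ factorizations |

We prove the last row, for a starting point satisfying (A3) below and known bounds on the initial distance and gap. It achieves the aim behind PDFP²O in an amortized sense. One inner step per gradient gives the complexity of FISTA with exact proximity operators, apart from $O(\sqrt\nu\Lambda)$ extra steps over the whole run. To our knowledge, this additive bound is new even for minimizing a smooth convex function over a polytope.

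Several ingredients are borrowed. The outer recursion is Nesterov's [19], in the form of Auslender and Teboulle [20]. Reusing a gradient in several inner steps comes from sliding [10]. Our dual relaxation acts as Hessian-driven damping on one of two potentials, a device studied in continuous time in [21]. Bounding a path length by the Cauchy–Schwarz inequality follows [22]. The new point is that relaxing the dual variable together with the primal one produces enough dissipation to keep the whole accelerated trajectory within the usual length bound for a central path.

Section 2 collects the background. Section 3 presents and analyzes the algorithm. Section 4 treats total variation, and Section 5 concludes.

## 2. Preliminaries and Related Work

All spaces are finite-dimensional. For $U\succeq0$, write $\langle x,y\rangle_U=\langle x,Uy\rangle$ and $\|x\|_U^2=\langle x,x\rangle_U$.

Let $S$ be a closed convex set with nonempty interior that contains no line. A *$\nu$-self-concordant barrier* for $S$, with $\nu\ge1$, is a convex $C^3$ function $\psi$ on $\operatorname{int}S$ that tends to $+\infty$ at the boundary and satisfies

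$$|D^3\psi(y)[d,d,d]|\le2\|d\|_{\nabla^2\psi(y)}^3,\qquad\langle\nabla\psi(y),d\rangle^2\le\nu\|d\|^2_{\nabla^2\psi(y)}.$$

Every such $S$ has a barrier with $\nu=O(\dim S)$ [13]. We use the following facts [19, Sections 4.1 and 4.2]. Let $y,y'\in\operatorname{int}S$ and $r=\|y'-y\|_{\nabla^2\psi(y)}$. The Hessian $\nabla^2\psi(y)$ is positive definite, its open unit ball centered at $y$ lies in $\operatorname{int}S$, and

$$(1-r)^2\nabla^2\psi(y)\preceq\nabla^2\psi(y')\preceq(1-r)^{-2}\nabla^2\psi(y)\quad\text{if }r<1,\tag{3}$$

$$\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+r-\log(1+r),\tag{4}$$

$$\langle\nabla\psi(y),y^*-y\rangle\le\nu\quad\text{for all }y^*\in S.\tag{5}$$

By (5), the derivative of $t\mapsto\psi(y^*+t(y-y^*))$ is at least $-\nu/t$. Hence

$$\psi(y^*+t(y-y^*))\le\psi(y)+\nu\log(1/t),\qquad0<t\le1.\tag{6}$$

We say that $h$ is *described by* $\psi$ if

$$h(y)=\min\{\langle q,t\rangle:(y,t)\in S\}\tag{7}$$

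for some vector $q$. For example, $S$ may be the epigraph of $h$, or a product of epigraphs if $h$ is separable. Problem (1) then amounts to minimizing $f(x)+\langle q,t\rangle$ subject to $(Lx,t)\in S$. An $\varepsilon$-optimal feasible pair $(x,t)$ satisfies $F(x)\le\min F+\varepsilon$. After renaming the variable, the objective and the operator, it suffices to study

$$\min_x\{f(x):Lx\in S\}.\tag{8}$$

*Related Work*

With metrics $P_k,Q_k$ and relaxation parameter $\rho_k$, the Rv_PDFP²O iteration of [1] is

$$\begin{cases}\tilde v=\operatorname{prox}^{P_k}_{h^*}\big((I-P_k^{-1}LQ_k^{-1}L^*)v^k+P_k^{-1}L(x^k-Q_k^{-1}\nabla f(x^k))\big),\\ \tilde x=x^k-Q_k^{-1}\nabla f(x^k)-Q_k^{-1}L^*\tilde v,\\ (v^{k+1},x^{k+1})=(1-\rho_k)(v^k,x^k)+\rho_k(\tilde v,\tilde x),\end{cases}\tag{9}$$

where $\operatorname{prox}^P_g(v)$ minimizes $g+\frac12\|\cdot-v\|_P^2$. The analysis in [1] requires the metrics $\operatorname{diag}(P_k-LQ_k^{-1}L^*,Q_k)$ to decrease and to stay uniformly positive definite. We keep the joint relaxation in the last line. The metric will instead follow the Hessian of $\psi$, and $\rho$ will be small and chosen adaptively.

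## 3. Inertial Relaxed Variable Metric Primal-Dual Algorithm

The algorithm for (8) uses a matrix $Q\succeq0$ and a number $\sigma\in[0,1]$ from assumption (A1) below. It has two parameters, $c>0$ and $T_0\in(0,1]$. The index $k$ counts gradients of $f$. The index $j$ counts inner steps and is never reset.

**Algorithm 1.** Set $u^0=z^0=x^0$, $M_0=1$, $\tau_0=T_0$, $v^0=c\nabla\psi(Lx^0)/T_0$ and $j=0$. For $k=1,2,\dots$, perform Steps 1–3.

*Step 1 (inertia).* Let $a_k>0$ solve $a_k^2=M_{k-1}(T_{k-1}+a_k)$. Put

$$T_k=T_{k-1}+a_k,\qquad M_k=M_{k-1}+\sigma a_k,\qquad\gamma_k=a_k/M_k,\qquad Q_k=Q/\gamma_k,$$

$$w^k=\frac{T_{k-1}x^{k-1}+a_kz^{k-1}}{T_k},\qquad p^k=\frac{M_{k-1}z^{k-1}+\sigma a_kw^k}{M_k},\qquad g^k=\nabla f(w^k).$$

*Step 2 (relaxed primal-dual steps).* While $\tau_j<T_k$, do the following. Choose a symmetric $G_j$ with

$$\tfrac{25}{26}G_j\preceq\nabla^2\psi(Lu^j)\preceq\tfrac{26}{25}G_j.\tag{10}$$

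Put $W_j=cG_j/\tau_j$, $N_j=Q_k+L^*W_jL$ and $e^j=\nabla\psi(Lu^j)-\tau_jv^j/c$. Solve

$$N_jd^j=-g^k-Q_k(u^j-p^k),\qquad N_j\hat d^j=-cL^*e^j.\tag{11}$$

Select the relaxation parameter by

$$\kappa_j=\Big\lceil\frac{20(T_k-\tau_j)(1+\|Ld^j\|_{G_j})}{\tau_j}\Big\rceil,\qquad\alpha_j=\frac{T_k-\tau_j}{\kappa_j},\qquad\rho_j=\frac{\alpha_j}{\tau_j+\alpha_j}.\tag{12}$$

Update

$$\begin{cases}\tilde u^j=u^j+d^j+\hat d^j/\alpha_j,\\ \tilde v^j=W_jL(\tilde u^j-u^j)+ce^j/\alpha_j,\\ (v^{j+1},u^{j+1})=(1-\rho_j)(v^j,u^j)+\rho_j(\tilde v^j,\tilde u^j).\end{cases}\tag{13}$$

Set $\tau_{j+1}=\tau_j+\alpha_j$ and increase $j$ by one.

*Step 3.* Set $x^k=u^j$ and $z^k=(T_kx^k-T_{k-1}x^{k-1})/a_k$.

An inner step ends its loop exactly when $\kappa_j=1$. We call such a step *final*, and every other step *extra*. Equations (11) and (13) give

$$Q_k(\tilde u^j-p^k)+g^k+L^*\tilde v^j=0.\tag{14}$$

The size of step $j$ is measured by

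$$\theta_j=\alpha_j/\tau_j,\qquad\xi^j=\theta_jL(\tilde u^j-u^j),\qquad s_j=\|\xi^j\|_{G_j},\qquad\lambda_j=\theta_j+s_j.$$

One may always take $G_j=\nabla^2\psi(Lu^j)$. The following rule saves factorizations. Let $\gamma(j)$ denote the value of $\gamma_k$ during step $j$.

**Rule R.** Keep a counter. Add $3\lambda_j$ to it after step $j$, and add $|\log(\gamma_k/\gamma_{k-1})|$ at the start of outer iteration $k\ge2$. A step $i$ is a *refresh* if $i=0$ or if the counter exceeds $1/26$ when the step begins. In that case, reset the counter to zero. With $i\le j$ the latest refresh, use

$$G_j=\frac{\tau_j\,\gamma(i)}{\tau_i\,\gamma(j)}\nabla^2\psi(Lu^i).$$

Then $\gamma(j)N_j=\gamma(i)N_i$. A Hessian is therefore evaluated, and a matrix factorized, only at a refresh.

### 3.1. Convergence Analysis

We assume the following for problem (8).

**(A1)** $\ker Q\cap\ker L=\{0\}$, and for all $x,x'$,
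$$\tfrac\sigma2\|x'-x\|_Q^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\tfrac12\|x'-x\|_Q^2.$$

**(A2)** $\psi$ is a $\nu$-self-concordant barrier for $S$, and (8) has a solution $x^*$, with value $f^*$.

**(A3)** $Lx^0\in\operatorname{int}S$ and $\langle\nabla\psi(Lx^0),L(x^0-x^*)\rangle\le\nu$.

The kernel condition makes $N_j$ positive definite. For the reformulation of (1) in the variables $(x,t)$, (A1) holds for every $L$ with $Q=\operatorname{diag}(I/\beta,0)$ and $\sigma=0$. If the original $f$ is strongly convex with condition number $\chi$, it holds with $\sigma=1/\chi$.

Condition (A3) holds if $x^0$ minimizes $\psi\circ L$. By (5), it also holds for an interior starting point with $L(2x^0-x^*)\in S$. In particular, if $S$ in (7) is a product of epigraphs of finite functions, any $x^0$ is admissible once the entries of $t^0$ are large enough. Their size will enter the complexity only through a logarithm. Any other interior starting point satisfies (A3) after $\nu$ is enlarged.

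Write $y^j=Lu^j$, $\omega^j=\tau_jv^j/c$ and $\delta_j=\|e^j\|_{G_j^{-1}}$. Since $\tau_{j+1}v^{j+1}=\tau_jv^j+\alpha_j\tilde v^j$, the update (13) gives

$$y^{j+1}=y^j+(1-\rho_j)\xi^j,\qquad\omega^{j+1}=\nabla\psi(y^j)+G_j\xi^j,\qquad\frac{\alpha_j\tilde v^j}c=\omega^{j+1}-\omega^j=G_j\xi^j+e^j.\tag{15}$$

**Lemma 1.** *Under (A1)–(A3), every inner step satisfies:*

1. *$y^{j+1}\in\operatorname{int}S$, $\theta_j\le\frac1{20}$ and $\|y^{j+1}-y^j\|_{\nabla^2\psi(y^j)}\le1.02\,s_j\le\frac1{16}$;*
2. *$\delta_j\le\frac1{128}$ and $\delta_{j+1}\le s_j/8$;*
3. *if the step is extra, then $\lambda_j\ge\frac1{60}$;*
4. *if the step is final and $j\ge1$, then $\theta_j\ge\frac{20}{21}\theta_{j-1}$.*

**Proof.** We have $\delta_0=0$. Assume inductively that $y^j\in\operatorname{int}S$ and $\delta_j\le\frac1{128}$. By (11),

$$\frac c{\tau_j}\|L\hat d^j\|_{G_j}^2\le\langle N_j\hat d^j,\hat d^j\rangle=-c\langle e^j,L\hat d^j\rangle\le c\,\delta_j\|L\hat d^j\|_{G_j}.$$

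Since $\xi^j=\theta_jLd^j+L\hat d^j/\tau_j$, it follows that

$$\big|\lambda_j-\theta_j(1+\|Ld^j\|_{G_j})\big|\le\delta_j\le\tfrac1{128}.\tag{16}$$

(1) By (12), $\theta_j(1+\|Ld^j\|_{G_j})\le\frac1{20}$, so $\lambda_j\le0.06$. Put $r=\|y^{j+1}-y^j\|_{\nabla^2\psi(y^j)}$. By (10) and (15), $r\le1.02s_j$. Hence $\theta_j+r\le1.02\lambda_j\le\frac1{16}$, and $y^{j+1}$ is interior.

(2) Let $\bar H$ be the mean of $\nabla^2\psi$ over the segment $[y^j,y^{j+1}]$. By (15),

$$e^{j+1}=\big((1-\rho_j)\bar H-G_j\big)\xi^j.$$

Integrating (3) gives $(1-r)\nabla^2\psi(y^j)\preceq\bar H\preceq(1-r)^{-1}\nabla^2\psi(y^j)$. Since $\rho_j\le\theta_j$, $\theta_j+r\le\frac1{16}$ and $\frac{16}{15}\cdot\frac{26}{25}\le\frac{10}9$, we obtain

$$\tfrac9{10}G_j\preceq(1-\rho_j)\bar H\preceq\tfrac{10}9G_j.$$

Thus $\|e^{j+1}\|_{G_j^{-1}}\le s_j/9$. Moreover, (3) and (10) give $G_{j+1}\succeq(\frac9{10})^2G_j$. Hence $\delta_{j+1}\le\frac{10}{81}s_j\le s_j/8\le\frac1{128}$, which closes the induction.

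(3) If $\kappa_j\ge2$, then $\theta_j(1+\|Ld^j\|_{G_j})>\frac{\kappa_j-1}{20\kappa_j}\ge\frac1{40}$. By (16), $\lambda_j\ge\frac1{40}-\frac1{128}\ge\frac1{60}$.

(4) If step $j-1$ belongs to the same loop, then $\alpha_j=(\kappa_{j-1}-1)\alpha_{j-1}\ge\alpha_{j-1}$. Otherwise $\alpha_j=a_k\ge a_{k-1}\ge\alpha_{j-1}$, where $(a_k)$ is nondecreasing because $(M_k)$ and $(T_k)$ are. In both cases the claim follows from $\tau_j\le\frac{21}{20}\tau_{j-1}$. □

For a comparison point $\bar x$, define the coupling sum

$$\Sigma_J(\bar x)=\sum_{j<J}\alpha_j\langle\tilde v^j,L(\tilde u^j-\bar x)\rangle.$$

We bound it from below and from above. The factor $1/\theta_j$ in the lower bound is the source of the additive complexity.

**Lemma 2.** *Suppose (A1)–(A3) hold and $\bar y=L\bar x\in\operatorname{int}S$. Put*
$$B_j=\psi(\bar y)-\psi(y^j)-\langle\omega^j,\bar y-y^j\rangle.$$
*Then, for every $J$,*

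$$\frac1c\Sigma_J(\bar x)\ge\frac16\sum_{j<J}\frac{s_j^2}{\theta_j}-\frac12\sum_{j<J}\theta_j-B_0-1.\tag{17}$$

**Proof.** By (15) and the convexity of $\psi$,

$$\begin{aligned}B_{j+1}-B_j&=\langle\omega^{j+1}-\omega^j,y^j-\bar y\rangle+\psi(y^j)-\psi(y^{j+1})+\langle\omega^{j+1},y^{j+1}-y^j\rangle\\&\le\langle\omega^{j+1}-\omega^j,y^j-\bar y\rangle+s_j^2.\end{aligned}$$

Since $L\tilde u^j=y^j+\xi^j/\theta_j$, another use of (15) yields

$$\begin{aligned}\frac{\alpha_j}c\langle\tilde v^j,L\tilde u^j-\bar y\rangle&=\langle\omega^{j+1}-\omega^j,y^j-\bar y\rangle+\frac{s_j^2+\langle e^j,\xi^j\rangle}{\theta_j}\\&\ge B_{j+1}-B_j+\frac{(1-\theta_j)s_j^2-\delta_js_j}{\theta_j}\\&\ge B_{j+1}-B_j+\frac{\frac7{10}s_j^2-\delta_j^2}{\theta_j}.\end{aligned}\tag{18}$$

The last line uses $\theta_j\le\frac1{20}$ and $\delta_js_j\le\frac14s_j^2+\delta_j^2$.

We bound the errors $\delta_j$ by Lemma 1. For an extra step, $\delta_j\le\lambda_j/2$, so $\delta_j^2\le\frac12(s_j^2+\theta_j^2)$. For a final step with $j\ge1$,

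$$\frac{\delta_j^2}{\theta_j}\le\frac{21}{20\cdot64}\,\frac{s_{j-1}^2}{\theta_{j-1}}\le\frac1{60}\,\frac{s_{j-1}^2}{\theta_{j-1}}.$$

Together with $\delta_0=0$, this gives

$$\sum_{j<J}\frac{\delta_j^2}{\theta_j}\le\frac{31}{60}\sum_{j<J}\frac{s_j^2}{\theta_j}+\frac12\sum_{j<J}\theta_j.\tag{19}$$

Finally, let $r=\|\bar y-y^J\|_{\nabla^2\psi(y^J)}$. We have $\omega^J=\nabla\psi(y^J)-e^J$ and $|\langle e^J,\bar y-y^J\rangle|\le r/2$. So (4) gives $B_J\ge r/2-\log(1+r)\ge-1$. Sum (18), insert (19), and note that $\frac7{10}-\frac{31}{60}\ge\frac16$. □

The upper bound holds even in the middle of an inner loop. This will show that the loops terminate.

**Lemma 3.** *Suppose (A1)–(A3) hold and step $J-1$ belongs to outer iteration $k$. For any $\bar x$, put $\hat x=(\tau_Ju^J+(T_k-\tau_J)\bar x)/T_k$. Then*

$$T_k\big(f(\hat x)-f(\bar x)\big)+\Sigma_J(\bar x)\le T_0\big(f(x^0)-f(\bar x)\big)+\tfrac12\|x^0-\bar x\|_Q^2.\tag{20}$$

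**Proof.** Let $I$ be the set of steps $j<J$ in outer iteration $k$. Define the convex combination

$$\hat z=\frac1{a_k}\Big(\sum_{j\in I}\alpha_j\tilde u^j+(T_k-\tau_J)\bar x\Big).$$

Since $\tau_{j+1}u^{j+1}=\tau_ju^j+\alpha_j\tilde u^j$, we have $T_k\hat x=T_{k-1}x^{k-1}+a_k\hat z$. Hence $\hat x-w^k=\frac{a_k}{T_k}(\hat z-z^{k-1})$. Expand $f$ at $w^k$, using the upper bound of (A1) for $\hat x$ and the lower bound for $x^{k-1}$ and $\bar x$. As $a_k^2/T_k=M_{k-1}$, this gives

$$\begin{aligned}T_kf(\hat x)\le{}&T_{k-1}f(x^{k-1})+a_kf(\bar x)+a_k\langle g^k,\hat z-\bar x\rangle\\&-\frac{\sigma a_k}2\|w^k-\bar x\|_Q^2+\frac{M_{k-1}}2\|\hat z-z^{k-1}\|_Q^2.\end{aligned}\tag{21}$$

The function $\Psi(z)=\langle g^k+Q_k(z-p^k),z-\bar x\rangle$ is convex and vanishes at $\bar x$. Jensen's inequality and (14) give

$$a_k\Psi(\hat z)\le-\sum_{j\in I}\alpha_j\langle\tilde v^j,L(\tilde u^j-\bar x)\rangle.\tag{22}$$

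Moreover, $a_kQ_k(\hat z-p^k)=M_{k-1}Q(\hat z-z^{k-1})+\sigma a_kQ(\hat z-w^k)$. Apply the identity
$$2\langle\hat z-z,\hat z-\bar x\rangle_Q=\|\hat z-z\|_Q^2+\|\hat z-\bar x\|_Q^2-\|z-\bar x\|_Q^2$$
with $z=z^{k-1}$ and with $z=w^k$. We obtain

$$\begin{aligned}a_k\Psi(\hat z)\ge{}&a_k\langle g^k,\hat z-\bar x\rangle+\frac{M_k}2\|\hat z-\bar x\|_Q^2-\frac{M_{k-1}}2\|z^{k-1}-\bar x\|_Q^2\\&-\frac{\sigma a_k}2\|w^k-\bar x\|_Q^2+\frac{M_{k-1}}2\|\hat z-z^{k-1}\|_Q^2.\end{aligned}\tag{23}$$

Put $V_k(x,z)=T_k(f(x)-f(\bar x))+\frac{M_k}2\|z-\bar x\|_Q^2$. Combining (21)–(23),

$$V_k(\hat x,\hat z)+\sum_{j\in I}\alpha_j\langle\tilde v^j,L(\tilde u^j-\bar x)\rangle\le V_{k-1}(x^{k-1},z^{k-1}).$$

For a completed loop, $(\hat x,\hat z)=(x^k,z^k)$. Adding the corresponding inequalities for the completed iterations $1,\dots,k-1$ proves (20). □

To state the main theorem, put $R=\|x^0-x^*\|_Q$ and

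$$\ell_k=\log\frac{T_k}{T_0},\qquad E_k=\frac{R^2}2+2T_0\big(f(x^0)-f^*\big)+2c\nu(1+\ell_k),\qquad\Theta_k=\sqrt{\frac{E_k\ell_k}c}.$$

**Theorem 1.** *Suppose (A1)–(A3) hold. Then every inner loop of Algorithm 1 terminates, and for every $k\ge1$:*

1. *$x^k$ is feasible and $f(x^k)-f^*\le E_k/T_k$;*
2. *computing $x^k$ takes $k$ gradients of $f$ and at most $k+200\,\Theta_k$ inner steps;*
3. *Rule R satisfies (10), and with this rule computing $x^k$ takes at most $1+300\,\Theta_k$ Hessian evaluations and factorizations.*

**Proof.** Let step $J-1$ belong to outer iteration $k$. Take $\bar x=x^*+\frac{T_0}{T_k}(x^0-x^*)$. Then $L\bar x\in\operatorname{int}S$, $\|x^0-\bar x\|_Q\le R$, and

$$0\le f(\bar x)-f^*\le\frac{T_0}{T_k}\big(f(x^0)-f^*\big).$$

Since $\omega^0=\nabla\psi(y^0)$, (6) and (A3) give $B_0\le\nu\ell_k+\nu$. Since $\theta_j\le1.05\log(1+\theta_j)$ and $\tau_{j+1}=(1+\theta_j)\tau_j$, we also have

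$$\sum_{j<J}\theta_j\le1.05\,\ell_k.\tag{24}$$

Insert these bounds into (17) and (20), and use $\nu\ge1$. The result is

$$T_k\big(f(\hat x)-f^*\big)+\frac c6\sum_{j<J}\frac{s_j^2}{\theta_j}\le E_k.\tag{25}$$

The point $\hat x$ is a convex combination of feasible points, so $f(\hat x)\ge f^*$. Also $E_k\ge2c\ell_k$, so $\ell_k\le\Theta_k/\sqrt2$. By (24), (25) and the Cauchy–Schwarz inequality,

$$\sum_{j<J}\lambda_j\le\sum_{j<J}\theta_j+\Big(\sum_{j<J}\theta_j\Big)^{1/2}\Big(\sum_{j<J}\frac{s_j^2}{\theta_j}\Big)^{1/2}\le\Big(\frac{1.05}{\sqrt2}+\sqrt{6.3}\Big)\Theta_k\le\frac{10}3\Theta_k.\tag{26}$$

By Lemma 1(3), at most $200\,\Theta_k$ of these steps are extra. This bound does not depend on $J$, so by induction on $k$ every loop terminates. Each loop has one final step, which proves (2). At the end of loop $k$ we have $\hat x=x^k$, and (25) proves (1).

For (3), put $H_j=\gamma(j)\nabla^2\psi(y^j)/\tau_j$. Suppose (10) holds up to step $j$. By (3) and Lemma 1(1), the Hessian changes during this step by a factor between $\exp(-3s_j)$ and $\exp(3s_j)$ in the semidefinite order. Also $1\le\tau_{j+1}/\tau_j\le\exp(\theta_j)$. If step $j+1$ is not a refresh and $i$ is the latest refresh, the definition of the counter therefore gives

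$$\exp(-\tfrac1{26})H_i\preceq H_{j+1}\preceq\exp(\tfrac1{26})H_i.$$

Since $\exp(\frac1{26})\le\frac{26}{25}$, condition (10) holds at step $j+1$. At a refresh it holds trivially.

It remains to count the refreshes. For $1\le i\le k$, the numbers $a_i$ and $M_i$ are nondecreasing. They lie in $[1,T_k/T_0]$, because $T_0\le1$, $a_k\le T_k$ and $M_k\le1+T_k-T_0$. So the total variation of $\log\gamma_i$ is at most $2\ell_k$. By (26), the total added to the counter is at most $10\,\Theta_k+2\ell_k\le11.5\,\Theta_k$. Each refresh after the first removes more than $\frac1{26}$, which proves (3). □

### 3.2. Connections to Existing Algorithms

(i) Let $Q\succ0$ and $P_j=W_j^{-1}+LQ_k^{-1}L^*$. Eliminating $\tilde u^j$ between (13) and (14) gives

$$\begin{cases}\tilde v^j=\operatorname{prox}^{P_j}_{\phi_j}\big((I-P_j^{-1}LQ_k^{-1}L^*)v^j+P_j^{-1}L(p^k-Q_k^{-1}g^k)\big),\\ \tilde u^j=p^k-Q_k^{-1}g^k-Q_k^{-1}L^*\tilde v^j,\end{cases}$$

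where $\phi_j(v)=\langle Lu^j+W_j^{-1}(v^j-ce^j/\alpha_j),v\rangle$. An inner step is thus the Rv_PDFP²O step (9), taken from inertial points, with $h^*$ replaced by a linear model.

(ii) If $L=0$, then $z^k=p^k-Q_k^{-1}\nabla f(w^k)$. The outer iterates are those of an accelerated gradient method [19,20].

(iii) If $f$ is linear and $Q=0$, then (14) and (15) give $L^*(\omega^j-\omega^0)=-(\tau_j-T_0)\nabla f/c$. The algorithm is then a short-step path-following method [13], with the barrier recentered at $x^0$.

### 3.3. Convergence Rates

The weights satisfy

$$\max\{k^2/4,\ (1+\sqrt\sigma)^{k-1}\}\le T_k\le3T_{k-1}+2,\qquad k\ge1.\tag{27}$$

Indeed, $a_k=\sqrt{M_{k-1}T_k}\ge\sqrt{T_k}$ gives $\sqrt{T_k}-\sqrt{T_{k-1}}\ge\frac12$. Next, $M_{k-1}\ge\sigma(T_{k-1}-T_0)$ gives $T_k-T_0\ge(1+\sqrt\sigma)(T_{k-1}-T_0)$, and $T_1-T_0\ge1$. Finally, $a_k\le M_{k-1}+\sqrt{M_{k-1}T_{k-1}}\le2(1+T_{k-1})$.

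#### 3.3.1. Accelerated Convergence Rate

**Theorem 2.** *Suppose (A1)–(A3) hold and Rule R is used. Let $\varepsilon>0$ and $\Delta\ge\max\{f(x^0)-f^*,R^2,\varepsilon\}$.*

1. *Let $\max\{R^2,\varepsilon\}\le D^2\le\Delta$. Choose $\Lambda=1+\log(\Delta/\varepsilon)$, $c=D^2/(\nu\Lambda)$ and $T_0=D^2/\Delta$. Stop at the first $k$ with $T_k\ge12D^2/\varepsilon$. Then $f(x^k)-f^*\le\varepsilon$, and the algorithm has used*
$$k\le1+\frac{7D}{\sqrt\varepsilon}\ \text{ gradients},\qquad k+O(\sqrt\nu\Lambda)\ \text{ inner steps},\qquad O(\sqrt\nu\Lambda)\ \text{ factorizations}.$$
2. *If only the crude bound $\Delta$ is known, choose $\Lambda=1+\log(\nu\Delta/\varepsilon)$, $c=\varepsilon\Lambda$ and $T_0=\varepsilon/\Delta$. Then an iterate with $f(x^k)-f^*\le\varepsilon$ is produced within $O(R/\sqrt\varepsilon+\sqrt\nu\Lambda)$ gradients and inner steps.*

*All implied constants are absolute.*

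**Proof.** (1) The bound on $k$ follows from (27), as does $T_k\le38D^2/\varepsilon$. Hence $\ell_k\le\log38+\Lambda-1$. This gives $1+\ell_k\le4.7\Lambda$ and $\ell_k\le4\Lambda$. Therefore

$$E_k\le(0.5+2+9.4)D^2\le12D^2\le\varepsilon T_k,\qquad\Theta_k\le7\sqrt\nu\Lambda.$$

Now apply Theorem 1.

(2) Put $X=R^2/\varepsilon+14\nu\Lambda^2$, and let $k$ be the first index with $T_k\ge X$. By (27), $k\le1+2\sqrt X$ and

$$T_k/T_0\le4X\Delta/\varepsilon\le60\,\nu\Lambda^2(\Delta/\varepsilon)^2.$$

Thus $\ell_k\le\log60+4(\Lambda-1)$, so $1+\ell_k\le6\Lambda$. It follows that

$$E_k\le R^2/2+2\varepsilon+12\varepsilon\nu\Lambda^2\le\varepsilon X,\qquad\Theta_k\le\sqrt{6X}.$$

Theorem 1 again gives the claim. □

For problem (1), $R=\|x^0-x^*\|/\sqrt\beta$. Part (1), with $D$ of the order of $R+\sqrt\varepsilon$, is the last row of Table 1.

**Remark 1.** Neither term can be removed. In high dimension, deterministic methods need $\Omega(R/\sqrt\varepsilon)$ gradients already for $L=0$ [23].

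The second term is necessary for *short-step* methods, meaning those whose steps have local norm at most $\frac12$; compare [24]. To see this, minimize $\frac1\nu\sum_ix_i$ over $\mathbb R^\nu_+$ from $(1,\dots,1)$, with $\psi=-\sum_i\log x_i$. A short step increases $\psi$ by at most $\sqrt\nu$. By the arithmetic-geometric mean inequality, accuracy $\varepsilon$ forces $\psi\ge\nu\log(1/\varepsilon)$. So at least $\sqrt\nu\log(1/\varepsilon)$ steps are needed. We claim no such lower bound for other methods.

#### 3.3.2. Linear Convergence Rate

**Theorem 3.** *Suppose (A1)–(A3) hold with $\sigma>0$, and let $\Delta_0\ge\max\{f(x^0)-f^*,\varepsilon\}$. Use the setting of Theorem 2(1) with $D^2=\Delta=2\Delta_0/\sigma$, so that $\Lambda=1+\log\frac{2\Delta_0}{\sigma\varepsilon}$. Then the output satisfies*

$$\tfrac\sigma2\|x^k-x^*\|_Q^2\le f(x^k)-f^*\le\varepsilon.$$

*It is computed with $O(\Lambda/\sqrt\sigma)$ gradients, $O(\sqrt\nu\Lambda)$ factorizations, and $O((1/\sqrt\sigma+\sqrt\nu)\Lambda)$ inner steps.*

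**Proof.** For feasible $x$, optimality gives $\langle\nabla f(x^*),x-x^*\rangle\ge0$. So (A1) yields $\frac\sigma2\|x-x^*\|_Q^2\le f(x)-f^*$. In particular $R^2\le D^2$, and Theorem 2(1) applies. By (27),

$$k\le2+\frac{\log(12D^2/\varepsilon)}{\log(1+\sqrt\sigma)}=O(\Lambda/\sqrt\sigma).\qquad\square$$

The linear rate in [1, Theorem 3] requires either a strong monotonicity condition on $\partial h^*$ or a contraction condition that forces $L^*$ to be injective. Theorem 3 requires neither.

## 4. Application to Total Variation Image Restoration

Consider a $\sqrt n\times\sqrt n$ image, forward differences $L_i$ with Neumann boundary conditions, and

$$F(x)=f(x)+\mu\sum_{i=1}^n\|L_ix\|,\qquad\mu>0.$$

The data term $f\ge0$ is any convex function with a $\frac1\beta$-Lipschitz gradient. In (2), for example, the operator $A$ is used only through products with $A$ and $A^*$. We assume $F(0)>0$, since otherwise $0$ is a solution.

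**Theorem 4.** *Suppose $F$ has a minimizer $x^*$ with $\|x^*\|\le D_0$, where $D_0$ is known. Put*

$$\Lambda=1+\log\Big(1+\frac{(n+1)F(0)+D_0^2/\beta}\varepsilon\Big).$$

*Then Algorithm 1 finds $x$ with $F(x)\le F(x^*)+\varepsilon$ using $K=O(1+D_0/\sqrt{\beta\varepsilon})$ gradients of $f$ and*

$$O(Kn\log n+n^2\Lambda)$$

*further operations in exact real arithmetic.*

**Proof.** In (7), take $q=(\mu,\dots,\mu)$ and

$$S=\prod_{i=1}^n\{(y_i,t_i):\|y_i\|\le t_i\},\qquad\psi=-\sum_{i=1}^n\log(t_i^2-\|y_i\|^2).$$

This barrier has parameter $\nu=2n$ [13]. Use $Q=\operatorname{diag}(I/\beta,0)$ and $\sigma=0$, and start from $x^0=0$, $t_i^0=F(0)/\mu$.

The optimal $t_i^*=\|L_ix^*\|$ is at most $t_i^0$. Hence $(-Lx^*,2t^0-t^*)\in S$, and (A3) follows from (5). The initial gap is at most $(n+1)F(0)$. Apply Theorem 2(1) with $D^2=D_0^2/\beta+\varepsilon$ and $\Delta=(n+1)F(0)+D^2$. It gives $K$ gradients, $K+O(\sqrt n\Lambda)$ inner steps, and $O(\sqrt n\Lambda)$ factorizations.

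The matrix $W_j$ has one $3\times3$ block per pixel. Eliminating the variables $t_i$ from (11) costs $O(n)$ operations. It leaves a positive definite matrix

$$\frac1{\beta\gamma_k}I+\sum_{i=1}^nL_i^*Z_iL_i$$

with $2\times2$ blocks $Z_i$. This matrix couples only pixels in a common grid cell. Nested dissection [25] factorizes such a matrix in $O(n^{3/2})$ operations, with $O(n\log n)$ nonzero entries in the factor. Each inner step therefore costs $O(n\log n)$, and the stated total follows. □

With the same barrier and factorization routine, solving each FISTA subproblem by an interior-point method has a cost bound of order $n^2$, times a logarithm, for every gradient [14]. Theorem 4 pays this amount once. The remaining cost per gradient is $O(n\log n)$, the same order as the FFT used in [1,8] to invert the fixed metric $A^*A+\zeta L^*L$.

## 5. Conclusions

We combined inertia, a variable metric and a self-adaptive relaxation of both variables in one primal-dual algorithm. Under (A1)–(A3), and with bounds on the initial distance and gap, it needs as many gradients as Nesterov's method and as many factorizations as a short-step interior-point method, up to constant factors. Its number of linear solves is of the order of their sum.

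The results are worst-case bounds in finite dimension and exact arithmetic. They need a computable barrier and the solution of linear systems, which iteration (9) with scalar metrics does not. Without strong convexity they concern objective values only. We have not optimized the constants or run numerical experiments. Longer relaxation steps and iterative solvers for (11) are natural next questions.

## References

1. Huang, W.; Tang, Y.; Wen, M.; Li, H. Relaxed variable metric primal-dual fixed-point algorithm with applications. *Mathematics* **2022**, *10*, 4372.
2. Rudin, L.I.; Osher, S.; Fatemi, E. Nonlinear total variation based noise removal algorithms. *Phys. D* **1992**, *60*, 259–268.
3. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
4. Schmidt, M.; Le Roux, N.; Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *Adv. Neural Inf. Process. Syst.* **2011**, *24*.
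5. Loris, I.; Verhoeven, C. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Probl.* **2011**, *27*, 125007.
6. Chen, P.; Huang, J.; Zhang, X. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Probl.* **2013**, *29*, 025011.
7. Drori, Y.; Sabach, S.; Teboulle, M. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. *Oper. Res. Lett.* **2015**, *43*, 209–214.
8. Chen, D.Q.; Zhou, Y.; Song, L.J. Fixed point algorithm based on adapted metric method for convex minimization problem with application to image deblurring. *Adv. Comput. Math.* **2016**, *42*, 1287–1310.
9. Chen, Y.; Lan, G.; Ouyang, Y. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.* **2014**, *24*, 1779–1814.
10. Lan, G.; Ouyang, Y. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* **2022**, *82*, 361–394.
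11. Condat, L.; Sadiev, A.; Richtárik, P. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. *arXiv* **2026**, arXiv:2604.09245.
12. Ding, L.; Lu, H.; Yang, J. On the local linear convergence of operator splitting methods for conic programming. *arXiv* **2026**, arXiv:2608.16054.
13. Nesterov, Y.; Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*; SIAM: Philadelphia, PA, USA, 1994.
14. Goldfarb, D.; Yin, W. Second-order cone programming methods for total variation-based image restoration. *SIAM J. Sci. Comput.* **2005**, *27*, 622–645.
15. Tran-Dinh, Q.; Kyrillidis, A.; Cevher, V. A single-phase, proximal path-following framework. *Math. Oper. Res.* **2018**, *43*, 1326–1347.
16. Verheijen, P.C.N.; Goswami, D.; Lazar, M. SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM. *arXiv* **2025**, arXiv:2506.11608.
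17. Pereira, G.B.; Goulart, P.J. A unified view of operator splitting and interior-point methods. *arXiv* **2026**, arXiv:2611.31084.
18. Gatmiry, K.; Mhammedi, Z. Projection-free online convex optimization via efficient Newton iterations. *Adv. Neural Inf. Process. Syst.* **2023**, *36*.
19. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
20. Auslender, A.; Teboulle, M. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **2006**, *16*, 697–725.
21. Attouch, H.; Maingé, P.E.; Redont, P. A second-order differential system with Hessian-driven damping; application to non-elastic shock laws. *Differ. Equ. Appl.* **2012**, *4*, 27–65.
22. Nesterov, Y.; Nemirovski, A. Primal central paths and Riemannian distances for convex sets. *Found. Comput. Math.* **2008**, *8*, 533–560.
23. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
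24. Nesterov, Y.; Todd, M.J. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.* **2002**, *2*, 333–361.
25. George, A. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* **1973**, *10*, 345–363.
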